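# The Effective Length of a Record in the Estimation of Continuous-Time Spectral Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary Gaussian process with an almost everywhere positive spectral density $f$ is observed on an interval of length $T$. We ask whether the information about the spectrum in a bounded frequency band must be proportional to $T$. The answer is governed by an *effective length* $L(T)\ge T$, defined from the covariance function. If $L(T)=\infty$, the record determines the whole path. If $L$ is finite, the model is locally asymptotically normal with norming $L(T)^{-1/2}$, and the information bound for $\int gf$ is $4\pi\|gf\|_2^2/L(T)$. If also $\ln f$ is locally integrable and $gf$ is $C^2$ with compact support, an estimator built from $f$ attains the bound uniformly over a nonparametric class of smooth multiples of $f$.

Our main theorems describe the growth of $L$. If $f\in L^p$ for some $p>1$, then either $L(T)=\infty$ for all $T>0$, or $L(T)\sim T$. In contrast, every continuous $\Lambda$ with $\Lambda(T)-T$ nondecreasing is, up to a bounded term, the effective length of a positive real-analytic density. Thus the optimal mean square error can decrease arbitrarily fast, while that of the averaged periodogram remains of order $1/T$. No condition $\int f\,\Psi(f)<\infty$ with $\Psi(t)=t^{o(1)}$ excludes this.

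**Keywords** Spectral functionals · Continuous-time Gaussian process · Local asymptotic normality · Periodogram · Exponential type · de Branges spaces

**Mathematics Subject Classification** 62M15 · 62G20 · 60G10 · 46E22

## 1 Introduction

### 1.1 The Problem and Objectives

Let $X(t)$, $t\in\mathbb R$, be a centered real stationary Gaussian process with spectral density $\theta$. We observe the *record* $\mathbf X_T=\{X(t),\ |t|\le T/2\}$, whose law is denoted by $\mathbb P_{T,\theta}$. For a real even function $g$, put

$$\Phi(\theta)=\int g(\lambda)\theta(\lambda)\,d\lambda,\qquad I_T(\lambda)=\frac1{2\pi T}\Big|\int_{-T/2}^{T/2}X(t)e^{-it\lambda}dt\Big|^2. \tag{1.1}$$

The standard estimator of $\Phi(\theta)$ is the averaged periodogram $\Phi(I_T)$. Under suitable conditions its asymptotic variance is $4\pi\|g\theta\|_2^2/T$ (see Ginovyan [12] and the survey by Ginovyan and Taqqu [15]).

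In discrete time, optimality of this variance was studied by Millar [18], Has'minskii and Ibragimov [16], Dahlhaus and Wefelmeyer [7] and Ginovyan [13]. Later results on local asymptotic normality (LAN) and likelihood asymptotics, such as Cohen et al. [6] and Chong and Mies [5], concern parametric discrete-time models with power-type singularities. In continuous time, Solev and Zerbet [22] gave sufficient conditions for LAN, and Ginovyan [14] formulated an efficiency theory for Hölder classes of densities subject to the Muckenhoupt condition.

**The problem.** The classical bound is local in frequency: if $g$ vanishes outside a band, the spectrum outside that band does not enter. In discrete time its order is forced, since $n$ observations have Fisher information at most $n\|h\|_\infty^2/2$ about a relative perturbation $h$ of the density. A continuous record, however, has infinitely many degrees of freedom, nearly all of them at high frequencies. *Can they be used to learn about the spectrum at low frequencies? If so, how much can be gained, and which assumptions exclude a gain?*

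We answer these questions for almost everywhere positive densities.

- We define an effective length $L(T)$ and prove LAN with $L(T)$ in place of $T$ whenever $L$ is finite. The same $L$ serves all frequency bands (Theorem 2.1).
- For smooth linear functionals supported in a band, and locally integrable $\ln f$, we attain the resulting bound in a nonparametric model around a given density $f$ (Theorem 3.1).
- For densities in $L^p$, $p>1$, we prove a dichotomy: either every record determines the path, or $L(T)\sim T$ (Theorem 3.2).
- For merely integrable densities we show that arbitrarily fast growth occurs, even among real-analytic ones, and that the condition $p>1$ is sharp in the Orlicz scale (Theorem 3.3).

The closest analytic result is Poltoratski's alternative [20]: a Frostman measure has exponential type zero or infinity. For $f\in L^p$ it says that $L(T)$ is infinite for all $T>0$ or finite for all $T$. Theorem 3.2 adds the exact growth, which is what the information bound requires. Boundedness of $L(T)-T$ corresponds to the Szegő class of canonical systems, studied by Bessonov and Denisov [2] and by Damanik, Eichinger and Yuditskii [8]. The sum rule in [8] compares the same two quantities as we do, growth at the point $i$ and exponential type. Outside that class, Eichinger [11] obtained kernel asymptotics for regular Schrödinger operators with uniformly locally integrable potentials. We have no such a priori control of an underlying operator.

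### 1.2 The Model

**Assumption 1.1** The spectral density $f$ is even, integrable and positive almost everywhere.

This assumption is in force throughout.

**Remark 1.1** We cannot impose the condition $(A_2)$ of [14] on all intervals of $\mathbb R$, because no integrable density satisfies it. Indeed, take $J=[-2R,2R]$ and $S=J\setminus[-R,R]$. Then $(A_2)$ gives

$$|S|^2\le\int_Sf\int_Jf^{-1}\le C|J|^2\int_Sf\Big/\int_Jf,$$

which fails for large $R$. Corollary 3.1 gives a replacement.

Write $r(t)=\int e^{it\lambda}f\,d\lambda$ and $\|F\|_f^2=\int|F|^2f\,d\lambda$. Let $\mathcal E_T$ be the set of finite sums $F(z)=\sum c_ke^{it_kz}$ with $|t_k|\le T/2$.

**Definition 1.1** The *effective length* of the record is

$$L(T)=L_f(T)=\ln\sup_{0\ne F\in\mathcal E_T}\frac{r(0)|F(i)|^2}{\|F\|_f^2}=\ln\sup\frac{r(0)\,\big|\sum c_ke^{-t_k}\big|^2}{\sum c_j\bar c_k\,r(t_j-t_k)}. \tag{1.2}$$

Thus $e^{L(T)}/r(0)$ is the best signal-to-noise ratio for the signal $e^{-t}$ in the noise $\mathbf X_T$. For $r(t)=e^{-|t|}$ one has $L(T)=T$. We shall use three elementary properties.

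- **(L1)** $L(T)-T$ is nonnegative and nondecreasing. To see this, multiply $F$ by $e^{-isz/2}$ and note that $L(0)=0$.
- **(L2)** $L(T)$ depends only on the restriction of $r$ to $[0,T]$.
- **(L3)** If $c^{-1}\le\theta/f\le c$, then $L_f-2\ln c\le L_\theta\le L_f+2\ln c$.

Let $d\Pi=d\lambda/(\pi(1+\lambda^2))$. For $F\in\mathcal E_T$ the function $e^{iTz/2}F(z)$ is bounded in the upper half-plane $\mathbb C_+$, so

$$\ln|F(i)|\le T/2+\int\ln|F|\,d\Pi. \tag{1.3}$$

By Jensen's inequality, Krein's condition $\int\ln f\,d\Pi>-\infty$ therefore gives $L(T)=T+O(1)$.

Section 2 contains LAN and the lower bounds, Section 3 the main results, and Section 4 the proofs. We write $z=x+iy$ and $F^*(z)=\overline{F(\bar z)}$. The letter $C$ denotes constants independent of $T$, and $\zeta,\zeta_1,\zeta_2,\dots$ are independent standard normal variables.

## 2 Preliminary Results

### 2.1 The Space Spanned by the Record

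Let $H_T$ be the closure of $\mathcal E_T$ in $L^2(f)$, and let $P=P_T$ be the orthogonal projection onto it. The following alternative is classical (see Dym and McKean [10], Borichev and Sodin [4]). A proof of the form we need is included in Section 4.1.

**Lemma 2.1** *If $L(T)=\infty$, then $H_T=L^2(f)$. If $L(T)<\infty$, then $H_T\neq L^2(f)$, and $H_T$ is a de Branges space of entire functions $F$ of exponential type with $\int\ln^+|F|\,d\Pi<\infty$.*

In the second case let $K_T$ be the reproducing kernel, and put

$$E(z)=E_T(z)=\big(\pi/K_T(i,i)\big)^{1/2}(1-iz)K_T(z,i).$$

We use the following facts from de Branges [9] (Theorems 19 and 22, and Theorem 23 with its proof).

- One has $|E^*|<|E|$ in $\mathbb C_+$. The space $H_T$ consists of the entire $F$ for which $F/E$ and $F^*/E$ lie in the Hardy space $\mathcal H^2(\mathbb C_+)$, and $\|F\|_f=\|F/E\|_2$.
- On the real line, $K_T(x,x)\le|E(x)E'(x)|/\pi$.
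- There is a real $\alpha$ such that the kernels at the zeros $x_j$ of $A=e^{i\alpha}E+e^{-i\alpha}E^*$ form an orthogonal basis of $H_T$.

Since $1\in H_T$, the function $E$ has no real zeros, the $x_j$ are real and simple, and $1/E\in\mathcal H^2$. Moreover,

$$\int|E|^{-2}d\lambda=r(0),\qquad\int|E|^2f\,d\Pi=1,\qquad E(i)^2=4\pi e^{L(T)}/r(0). \tag{2.1}$$

Let $\ell=\ln|E|$ on $\mathbb R$. This function is even because $f$ is. The canonical factorization of $1/E$ gives a number $\tau\ge0$ with

$$\ln|E(z)|=\tau y+\frac1\pi\int\frac{y\,\ell(s)}{|s-z|^2}\,ds,\qquad y>0. \tag{2.2}$$

Call $F\in H_T$ *real* if $F(-\lambda)=\overline{F(\lambda)}$. For real $F=\sum c_ke^{it_k\lambda}$ put $X(F)=\sum c_kX(t_k)$. For a general real $F$ put $X(F)=\lim X(F_n)$, where $F_n\in\mathcal E_T$ are real and $\sum\|F_n-F\|_f<\infty$. The limit exists almost surely under every $\theta=f\varphi$ with bounded $\varphi$, and the resulting Gaussian family has covariance operator $P\varphi P$.

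For a real, even, bounded, compactly supported $k$, the operator $PkP$ has finite trace

$$\nu_T(k)=\int k(\lambda)K_T(\lambda,\lambda)f(\lambda)\,d\lambda.$$

It has an orthonormal basis of real eigenvectors $e_j$ in $H_T$, with summable eigenvalues $\kappa_j$. Define the statistic

$$Q_T(k)=\sum_j\kappa_jX(e_j)^2. \tag{2.3}$$

Under $f$, the variable $Q_T(k)-\nu_T(k)$ is the double Wiener–Itô integral associated with $PkP$. In particular, it is linear in $k$.

### 2.2 Local Asymptotic Normality

Let $\mathcal D$ be the space of real even $C^\infty$ functions with compact support. For $h\in\mathcal D$ and large $T$, put $\theta_{T,h}=f\,(1+L(T)^{-1/2}h)$.

**Theorem 2.1** (a) *If $L(T)=\infty$, there is a function of $\mathbf X_T$ that equals $\theta$ almost surely, for every spectral density $\theta$ with $\theta/f$ bounded.*

(b) *If $L(T)<\infty$ for all $T$, then for $h\in\mathcal D$, under $\mathbb P_{T,f}$,*

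$$\ln\frac{d\mathbb P_{T,\theta_{T,h}}}{d\mathbb P_{T,f}}=\Delta_T(h)-\frac{\|h\|_2^2}{8\pi}+o_P(1),\qquad\Delta_T(h)=\frac{Q_T(h)-\nu_T(h)}{2L(T)^{1/2}}\Longrightarrow N\Big(0,\frac{\|h\|_2^2}{4\pi}\Big).$$

*Here $L(T)$ may be replaced by any asymptotically equivalent function.*

### 2.3 Lower Bounds. Efficiency

Let $\mathbf W$ be the class of even nonnegative loss functions that vanish at $0$ and are nondecreasing on $[0,\infty)$. Let $\mathbf W_e$ consist of those of at most exponential growth.

Suppose that $L$ is finite and that a functional $\Phi$ satisfies

$$L(T)^{1/2}\big(\Phi(\theta_{T,h})-\Phi(f)\big)\to\int gfh\,d\lambda,\qquad h\in\mathcal D,$$

where $g$ is real and even and $0<\sigma_f^2:=4\pi\|gf\|_2^2<\infty$. This covers linear functionals and the Fréchet differentiable functionals of [14]. For an estimator $\widehat\Phi_T$, write $\xi_{T,h}=L(T)^{1/2}(\widehat\Phi_T-\Phi(\theta_{T,h}))$.

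The space $\mathcal D$ is dense in the even part of $L^2$. Hence Theorem 2.1(b), with the convolution and minimax theorems for LAN families [23, Theorems 3.11.2 and 3.11.5], yields the following.

**Theorem 2.2** *If $\xi_{T,h}$ has the same limit law under $\theta_{T,h}$ for all $h\in\mathcal D$, that law has $N(0,\sigma_f^2)$ as a convolution factor. For arbitrary estimators and $w\in\mathbf W$,*

$$\sup_{J\subset\mathcal D\text{ finite}}\ \liminf_{T\to\infty}\ \max_{h\in J}\ \mathbb E_{\theta_{T,h}}w(\xi_{T,h})\ge\mathbb Ew(\sigma_f\zeta).$$

**Definition 2.1** An estimator is *asymptotically efficient at $f$* if, for every $h\in\mathcal D$ and under $\theta_{T,h}$, one has $\xi_{T,h}\Rightarrow N(0,\sigma_f^2)$ and $\mathbb Ew(\xi_{T,h})\to\mathbb Ew(\sigma_f\zeta)$ for all $w\in\mathbf W_e$.

## 3 Main Results

### 3.1 Asymptotically Efficient Estimators

Fix a band $[-R,R]$. For $c>1$ consider the model

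$$\mathbf\Theta_c(f)=\big\{f\varphi:\ \varphi\text{ even},\ \ c^{-1}\le\varphi\le c\text{ on }\mathbb R,\ \ \|\varphi\|_{C^2[-R,R]}\le c\big\}.$$

The reference density $f$ is given and $\varphi$ is unknown. By (L3), all members of the model have the same effective length up to a bounded term. With $\tau$ and $\ell$ from (2.2), define

$$\rho_T(x)=\frac\tau\pi+\frac1{\pi^2}\int_{|s|>2R}\frac{\ell(s)}{(s-x)^2}\,ds,\qquad|x|\le R. \tag{3.1}$$

This function is even. Lemma 4.2 shows that it is positive for large $T$.

**Theorem 3.1** *Let $\Phi$ be given by (1.1), where $g$ is nonzero and supported in $[-R,R]$, and put $\sigma_\theta^2=4\pi\|g\theta\|_2^2$. Let $w\in\mathbf W_e$.*

(a) *Suppose that $L(T)<\infty$ for all $T$, that $\ln f$ is locally integrable, and that $gf\in C^2(\mathbb R)$. Then $\widehat\Phi_T=Q_T(gf/\rho_T)$ is asymptotically efficient at every point of $\mathbf\Theta_c(f)$, and uniformly on this set*

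$$\mathbb E_\theta\,w\big(L(T)^{1/2}(\widehat\Phi_T-\Phi(\theta))\big)\to\mathbb Ew(\sigma_\theta\zeta).$$

(b) *Suppose that $f$ is locally bounded and $g\in C^2(\mathbb R)$. Then, uniformly on $\mathbf\Theta_c(f)$,*

$$\mathbb E_\theta\,w\big(T^{1/2}(\Phi(I_T)-\Phi(\theta))\big)\to\mathbb Ew(\sigma_\theta\zeta).$$

*If $L$ is finite, $\Phi(I_T)$ is asymptotically efficient at $f$ exactly when $L(T)\sim T$.*

The limit in (b) is the classical one. We prove it because our densities need not lie in any $L^p$ with $p>1$.

### 3.2 The Growth of the Effective Length

**Theorem 3.2** *Suppose that $\int f^p\,d\Pi<\infty$ for some $p>1$, as holds when $f\in L^p$. Then exactly one of the following is true:*

(A) *$L(T)=\infty$ for every $T>0$;*

(B) *$L(T)<\infty$ for every $T$, and $L(T)/T\to1$ as $T\to\infty$.*

Each Hölder class $\mathbf H_p(\beta)$ of [14], with $p\ge1$ and $\beta>0$, lies in $L^{p_1}$ for some $p_1>1$ (see [14, Lemma 4.2]). So the next statement applies to all almost everywhere positive densities in these classes. It follows at once from Theorems 2.1, 2.2, 3.1(b) and 3.2.

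**Corollary 3.1** *Under the hypothesis of Theorem 3.2, suppose that some record of positive length does not determine the whole path. Then LAN and the lower bounds hold with norming $T^{-1/2}$ and variance $4\pi\|gf\|_2^2$. If $f$ is also locally bounded, $\Phi(I_T)$ is asymptotically efficient for every nonzero even $g\in C^2$ with compact support.*

The assumption on the record is necessary, since otherwise Theorem 2.1(a) gives estimation without error.

**Example 3.1** Let $f(\lambda)=(1+\lambda^2)^{-1}$ where $\cos\lambda\ge0$, and $f(\lambda)=e^{-\lambda^2}$ elsewhere. Krein's condition fails. Take a smooth $2\pi$-periodic $\psi\ne0$ of mean zero, supported in $\{\cos\lambda\ge0\}$. The function $\psi(\lambda)\lambda^{-2}\sin^2(\lambda/8)/f(\lambda)$ is bounded and orthogonal to $H_1$. Hence (B) holds, and the periodogram is efficient for this deterministic process.

Without the integrability hypothesis, the dichotomy fails as strongly as (L1) permits.

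**Theorem 3.3** *Let $\Lambda$ be a continuous real function on $[0,\infty)$ such that $\Lambda(T)-T$ is nondecreasing.*

(a) *There is a strictly positive real-analytic spectral density $f$ with*

$$L_f(T)=\Lambda(T)+O(1).$$

*Given $T_0,R,\varepsilon>0$, one can also arrange that $r(t)=e^{-|t|}$ for $|t|\le T_0$, and that $|\ln(f/f_0)|\le\varepsilon$ on $[-R,R]$. Here $f_0(\lambda)=1/(\pi(1+\lambda^2))$ is the Ornstein–Uhlenbeck density.*

(b) *Let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\ln\Psi(t)=o(\ln t)$ as $t\to\infty$. There is a strictly positive real-analytic spectral density $\tilde f$ with*

$$\int\tilde f\,\Psi(\tilde f)\,d\lambda<\infty,\qquad\Lambda(T)-C\le L_{\tilde f}(T)\le\Lambda(T+1)+C.$$

Combining part (a) with Theorem 3.1 gives the following.

**Corollary 3.2** *Let $f$ be as in Theorem 3.3(a), and let $g\neq0$ be even, $C^2$ and supported in $[-R,R]$. Uniformly on $\mathbf\Theta_c(f)$,*

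$$\mathbb E_\theta\big(\widehat\Phi_T-\Phi(\theta)\big)^2\sim\frac{4\pi\|g\theta\|_2^2}{\Lambda(T)},\qquad\mathbb E_\theta\big(\Phi(I_T)-\Phi(\theta)\big)^2\sim\frac{4\pi\|g\theta\|_2^2}{T},$$

*and $\widehat\Phi_T$ is asymptotically efficient.*

For $\Lambda(T)=aT$, the relative efficiency of the periodogram is $1/a$, an arbitrary number in $(0,1]$. For $\Lambda(T)=e^T$, the optimal error is exponentially small.

**Remark 3.1** By (L3), we may replace $f$ on $[-R,R]$ by $f_0$ and change $L$ only by a bounded term. The models around this density and around $f_0$ then contain exactly the same spectra in the band, and $\Phi$ depends only on the band. The difference between their optimal rates is therefore due entirely to frequencies outside it.

**Remark 3.2** The estimator $\widehat\Phi_T$ uses the reference density, so the spectrum outside the band must be known up to a bounded factor. We make no claim about adaptation to an unknown reference density.

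## 4 Proofs

### 4.1 Auxiliary Results

*Proof of Lemma 2.1* For $F\in\mathcal E_T$ and nonreal $z$, put $F_z(\lambda)=(F(\lambda)-F(z))/(\lambda-z)$. The identity

$$\frac{e^{it\lambda}-e^{itz}}{\lambda-z}=i\int_0^te^{is\lambda}e^{i(t-s)z}\,ds$$

shows that $F_z$ is a limit of elements of $\mathcal E_T$, both in $L^2(f)$ and locally uniformly in $\mathbb C$. Hence $F_z\in H_T$, and

$$(I-P)\frac F{\lambda-z}=F(z)\,(I-P)\frac1{\lambda-z}. \tag{4.1}$$

If $L(T)=\infty$, then (4.1) forces $(\lambda-i)^{-1}\in H_T$, and conjugation gives $(\lambda+i)^{-1}\in H_T$. By (4.1), $H_T$ is invariant under multiplication by $(\lambda\pm i)^{-1}$, hence by all bounded functions. It contains $1$, so it equals $L^2(f)$.

If $L(T)<\infty$, let $k\in H_T$ represent the functional $F\mapsto F(i)$. Applying this functional to $F_z$ gives

$$F(z)\,\mathcal C_1(z)=\mathcal C_F(z),\qquad\mathcal C_F(z):=F(i)+(z-i)\int\frac{F\bar kf}{\lambda-z}\,d\lambda.$$

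The functions $\mathcal C_F$ are of bounded type in $\mathbb C_+$, with $\mathcal C_1(i)=1$ and $|\mathcal C_F(z)|\le\|F\|_f\|k\|_f(1+|z-i|/y)$. In particular, $\ln|\mathcal C_1|$ is area integrable on bounded subsets of $\mathbb C_+$. Applying the same formula to $F^*$, we see that the functions $\ln^+|F|$ with $\|F\|_f\le1$ have a common locally integrable majorant in $\mathbb C$. By subharmonicity they are locally uniformly bounded.

Thus $H_T$ consists of entire functions and has continuous point evaluations, so $H_T\ne L^2(f)$. Its elements are of bounded type in both half-planes. Krein's theorem [17, Lecture 16] then gives exponential type and the finite logarithmic integral. Finally, $F\mapsto F^*$ is an isometry of $H_T$, and by (4.1) one can divide out a nonreal zero. The axioms of a de Branges space follow. □

The next lemma adapts the finite-rank comparison used for orthogonal polynomials by Simon [21]. We write $\|\cdot\|_{\rm tr}$ for the trace norm.

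**Lemma 4.1** *Let $L(T)<\infty$, let $k\in C^2(\mathbb R)$ be real and supported in $[-R,R]$, and let $\varphi$ be bounded. Then*

$$\Big|\nu_T(k)-\sum_jk(x_j)\Big|\le C\|k\|_{C^2},\qquad\|PkP\varphi P-Pk\varphi P\|_{\rm tr}\le C\|k\|_{C^2}\|\varphi\|_\infty,$$

*where $C$ depends only on $R$. The second bound also holds for the Paley–Wiener projection in $L^2(d\lambda)$.*

*Proof* Let $Z$ be the self-adjoint operator in $H_T$ with eigenvectors $K_T(\cdot,x_j)$ and eigenvalues $x_j$. Suppose $z$ is nonreal and $F(z)=0$. Then $F/(\lambda-z)\in H_T$, and evaluation at the points $x_j$ shows that it equals $(Z-z)^{-1}F$. So the operator $(\lambda-z)^{-1}-(Z-z)^{-1}$ from $H_T$ to $L^2(f)$ has rank at most one, and its trace norm is at most $2/|y|$.

Fix a smooth even cutoff $\chi$, supported in $[-1,1]$ and equal to $1$ near $0$. The function $\tilde k(z)=(k(x)+iyk'(x))\chi(y)$ satisfies $|\bar\partial\tilde k|\le C|y|\,\|k\|_{C^2}$. The Helffer–Sjöstrand formula

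$$k(\lambda)=\frac1\pi\iint\frac{\bar\partial\tilde k(z)}{\lambda-z}\,dx\,dy$$

now gives $\|(k-k(Z))P\|_{\rm tr}\le C\|k\|_{C^2}$. Multiplying on the left by $P$ and taking the trace proves the first bound. Multiplying by $I-P$ and taking adjoints bounds $\|Pk(I-P)\|_{\rm tr}$, which proves the second. For the Paley–Wiener space the proof is the same, with $x_j=2\pi j/T$. □

**Lemma 4.2** *Suppose that $L=L(T)$ is finite for all $T$. Then $\rho_T/L\to1/(2\pi)$ in $C^2[-R,R]$. For $k$ as in Lemma 4.1,*

$$\Big|\nu_T(k)-\int k\rho_T\,d\lambda\Big|\le\delta_T\|k\|_{C^2},$$

*where $\delta_T=o(L)$ does not depend on $k$. If $\ln f$ is locally integrable, then $\delta_T=O(1)$.*

*Proof* Since $\ell^-\le|E|^{-2}/2$, relations (2.1) and (2.2) give, for $T\ge1$,

$$\int\ell^-d\lambda\le C,\qquad\tau+\int\ell\,d\Pi=\frac L2+O(1),\qquad\tau+\int|\ell|\,d\Pi\le CL. \tag{4.2}$$

Fix $b>0$. Apply the sub-mean value inequality to $\ln|E|$ on unit discs centered in $[-b,b]$. By (2.2), (4.2) and the inequality $|E(\bar z)|\le|E(z)|$ in $\mathbb C_+$, we obtain $\ell\le C(b)L$ on $[-b,b]$. By (2.1), for each $\varepsilon>0$,

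$$\Pi\{\ell>\varepsilon L\}\le\Pi\{f<e^{-\varepsilon L}\}+e^{-\varepsilon L}\to0.$$

Bounded convergence yields

$$\int_{-b}^b|\ell|\,d\lambda=o(L)\quad\text{for every }b. \tag{4.3}$$

If $\ln f$ is locally integrable, this integral is $O(1)$, because $2\ell^+\le|E|^2f+\ln^-f$.

Next,

$$\pi\rho_T(x)-\ln E(i)=\int\Big[\frac{1+s^2}{(s-x)^2}\mathbf 1_{\{|s|>2R\}}-1\Big]\ell(s)\,d\Pi(s).$$

The bracket and its first two $x$-derivatives are bounded and tend to zero as $|s|\to\infty$, uniformly for $|x|\le R$. By (4.2) and (4.3), the right side is $o(L)$ in $C^2[-R,R]$. This proves the first assertion.

For the second, put $\hat k(z)=k(x)\chi(y)$. Since $\Delta\ln|A|=2\pi\sum\delta_{x_j}$ and $A=A^*$,

$$\sum_jk(x_j)=\frac1\pi\iint_{y>0}\ln|A|\,\Delta\hat k\,dx\,dy.$$

In $\mathbb C_+$ write $\ln|A|=v_1+v_2+v_3$. Here $v_2$ is the Poisson integral of $\ell\,\mathbf 1_{[-2R,2R]}$, while $v_1=\ln|E|-v_2$ and $v_3=\ln|1+e^{-2i\alpha}E^*/E|$.

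On $[-R,R]$ we have $v_1=0$ and $\partial_yv_1=\pi\rho_T$. By Green's formula, $v_1$ contributes exactly $\int k\rho_T$. For $v_2$ we have $\int|v_2(x+iy)|\,dx\le\int_{-2R}^{2R}|\ell|$. Finally, $\ln2-v_3$ is positive and harmonic, and it equals $\ln2$ at $i$ because $E^*(i)=0$. By the Herglotz representation, its integral over $[-R,R]\times(0,1)$ is at most $C(R)$.

Together with Lemma 4.1, this gives the assertion with $\delta_T=C(1+\int_{-2R}^{2R}|\ell|)$. □

**Lemma 4.3** *Let $(b_j)$ be summable real sequences depending on $T$, with $\sup_j|b_j|\to0$ and $2\sum b_j^2\to\sigma^2>0$. Let $\eta_T=\sum b_j(\zeta_j^2-1)+o(1)$, where the last term is nonrandom. Then $\eta_T\Rightarrow N(0,\sigma^2)$, and $\mathbb Ew(\eta_T)\to\mathbb Ew(\sigma\zeta)$ for $w\in\mathbf W_e$.*

*Proof* For each real $t$,

$$\ln\mathbb Ee^{t\eta_T}=\sum\big[-\tfrac12\ln(1-2tb_j)-tb_j\big]+o(1)\to t^2\sigma^2/2.$$

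This gives weak convergence and uniform integrability of $w(\eta_T)$. It remains to note that $w$ has at most countably many discontinuities. □

The next two lemmas are used for Theorem 3.2. The first passes from $L^2(f)$ to arbitrarily small exponents. For exponents above one, independence of the type from the exponent is due to Poltoratski [19].

**Lemma 4.4** *Let $a>0$, $L(2a)<\infty$ and $0<\gamma<1$. There is a function $\Omega$ with $\int\ln^+\Omega\,d\Pi<\infty$ such that, for all $G\in\mathcal E_a$ and almost all real $x$,*

$$|G(x)|\le\Omega(x)\Big(\int|G|^\gamma f\,d\Pi\Big)^{1/\gamma}.$$

*Proof* Write $E=E_{2a}$ and $K(x)=K_{2a}(x,x)$, so that $K\ge1/r(0)$. Choose an integer $n\ge3/\gamma$ and put $\eta=a/(4n)$.

The Beurling–Malliavin theorem [3] states that, for an entire $E$ of exponential type with $\int\ln^+|E|\,d\Pi<\infty$, there is an entire $m_0\not\equiv0$ of type at most $\eta$ such that $m_0$ and $m_0E$ are bounded on $\mathbb R$. By Bernstein's inequality, $m_0^2E'=m_0(m_0E)'-m_0'(m_0E)$ is also bounded. Hence $|m_0|^3K\le C$.

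Put $m(z)=(m_0(z)\sin(\eta z)/z)^n$. This function is integrable, has type at most $a/2$, and satisfies

$$|m(x)|^\gamma K(x)^{1-\gamma/2}\le C/(1+x^2).$$

For $G\in\mathcal E_a$, the Paley–Wiener theorem gives $mG\in H_{2a}$. Therefore $|mG|\le K^{1/2}\|mG\|_f$, and

$$\|mG\|_f^2\le\|mG\|_f^{2-\gamma}\int K^{1-\gamma/2}|m|^\gamma|G|^\gamma f\,d\lambda\le C\|mG\|_f^{2-\gamma}\int|G|^\gamma f\,d\Pi.$$

The assertion follows with $\Omega=CK^{1/2}/|m|\le C'|m_0|^{-3/2}|m|^{-1}$. Its logarithmic integral is finite because $m_0$ and $m$ are nonzero functions of exponential type, bounded on $\mathbb R$. □

Let $\mathcal E_T'$ consist of the $F\in\mathcal E_T$ with frequencies in $T\mathbb Q$ and no real zeros. The supremum in (1.2) may be taken over $\mathcal E_T'$: first perturb the frequencies, and then move the zeros of the resulting polynomial off the unit circle. The next lemma uses the familiar device of keeping every $N$th zero.

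**Lemma 4.5** *For $F\in\mathcal E_T'$ and an integer $N\ge1$, there is $G\in\mathcal E_{T/N}$ such that $\omega=|G|/|F|^{1/N}$ satisfies $\int\omega^{\pm1/2}\,d\Pi\le\sqrt2$.*

*Proof* Choose an even multiple $d$ of $N$ such that all frequencies of $F$ lie in $\delta\mathbb Z$, where $\delta=T/d$. Then $|F(x)|=|u(e^{i\delta x})|$ for a polynomial $u$ of degree at most $d$. After reflecting zeros in the circle, we may assume that $u$ has none in the closed unit disc.

The function $\vartheta(t)=d\,t-2\arg u(e^{it})$ is the argument of a Blaschke product of degree $d$. It is therefore strictly increasing and gains $2\pi d$ over a period. Let $t_1,\dots,t_n$, with $n=d/N$, be the points of $[0,2\pi)$ where $\vartheta\in2\pi N\mathbb Z$. Put $v(s)=\prod_j(1-se^{-it_j})$.

The function $\arg v(e^{it})$ has slope $n/2$ and jumps by $-\pi$ at each $t_j$. Hence

$$\arg v(e^{it})-\frac1N\arg u(e^{it})=\pi\Big(\frac{\vartheta(t)}{2\pi N}-\Big\lfloor\frac{\vartheta(t)}{2\pi N}\Big\rfloor\Big)+\text{const}.$$

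So the bounded harmonic function $\arg(v/u^{1/N})$ takes its values in an interval of length $\pi$. For a suitable complex constant $c_0$, the function $W(z)=c_0(v/u^{1/N})(e^{i\delta z})$ has $|\arg W|\le\pi/2$ in $\mathbb C_+$ and $|W(i)|=1$. Thus

$$\int|W|^{\pm1/2}d\Pi\le\sqrt2\int\operatorname{Re}W^{\pm1/2}\,d\Pi\le\sqrt2\operatorname{Re}W^{\pm1/2}(i)\le\sqrt2.$$

Take $G(z)=c_0e^{-in\delta z/2}v(e^{i\delta z})$. Then $\omega=|W|$, and $G\in\mathcal E_{T/N}$ since $n\delta=T/N$. □

For Theorem 3.3 we use a continuous-time version of Bernstein–Szegő densities. Let $\mathcal B_T$ be the set of functions $E=F_1+zF_2$, with $F_1,F_2\in\mathcal E_T$, such that $E^*(z)=E(-z)$ and, for some $c>0$,

$$|E^*(z)|\le|E(z)|,\qquad|E(z)|\ge c|z+i|e^{Ty/2}\qquad(y\ge0).$$

For such $E$, the function $|E|^{-2}$ is a bounded positive spectral density. Put $S=E^*/E$.

**Lemma 4.6** *Let $E\in\mathcal B_T$.*

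(a) *For $s\ge0$ and real $\alpha$, one has $e^{-isz}E\in\mathcal B_{T+2s}$ and $E\cosh\alpha+E^*\sinh\alpha\in\mathcal B_T$. Neither operation changes the Fourier transform of $|E|^{-2}$ on $[-T,T]$.*

(b) *If $\int|E|^{-2}=1$ and $|S(i)|\le1/2$, then $\big|L_{|E|^{-2}}(T)-2\ln|E(i)|\big|$ is bounded by an absolute constant.*

*Proof* (a) The claims about the first operation are immediate. For $E_1=E\cosh\alpha+E^*\sinh\alpha$, we have $|E_1|^2-|E_1^*|^2=|E|^2-|E^*|^2$ and $|E_1|\ge e^{-|\alpha|}|E|$ when $y\ge0$. So $E_1\in\mathcal B_T$. On $\mathbb R$,

$$|E_1|^{-2}=|E|^{-2}\sum_{n\in\mathbb Z}(-\tanh\alpha)^{|n|}S^n.$$

Let $n\ge1$ and $|t|\le T$. The function $e^{it\lambda}S^n|E|^{-2}$ extends to $\mathbb C_+$ as $e^{itz}S^{n-1}E^{-2}=O(|z+i|^{-2})$, so its integral vanishes. Conjugation handles $n\le-1$.

(b) Put $f=|E|^{-2}$. For $F\in\mathcal E_T$ we have $F/E\in\mathcal H^2$, whence $|F(i)|^2\le|E(i)|^2\|F\|_f^2/(4\pi)$.

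For the reverse bound, take $F=(E-\overline{S(i)}E^*)/(z+i)$. Its numerator vanishes at $-i$. So $F=F_3+F_4/(z+i)$ with $F_3,F_4\in\mathcal E_T$ and $F_4(-i)=0$, and $F\in H_T$ by (4.1). Finally, $\|F\|_f^2\le4\pi$ and $|F(i)|=|E(i)|(1-|S(i)|^2)/2\ge3|E(i)|/8$. □

### 4.2 Proofs of the Theorems

*Proof of Theorem 2.1* (a) By Lemma 2.1, $e^{it\lambda}\in H_T$ for every $t$. Hence all $X(t)$ with rational $t$ are almost surely given by statistics that depend only on $f$ and the record. A Gaussian process with a spectral density is mixing. So $n^{-1}\sum_{j\le n}X(j)X(j+t)$ converges almost surely to the covariance at $t$, and these limits determine $\theta$.

(b) Assume $h\ne0$. Let $\kappa_j$ and $e_j$ be the eigenvalues and eigenvectors of $PhP$, and put $a_j=L^{-1/2}\kappa_j$. The variables $X(e_j)$ generate the record. They are independent, with variances $1$ under $f$ and $1+a_j$ under $\theta_{T,h}$. Hence the log-likelihood ratio is

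$$\frac12\sum_j\Big[\frac{a_j}{1+a_j}X(e_j)^2-\ln(1+a_j)\Big].$$

We have $\sup|a_j|\le L^{-1/2}\|h\|_\infty\to0$. By Lemmas 4.1 and 4.2,

$$\sum a_j^2=L^{-1}\operatorname{tr}(PhP)^2=L^{-1}\big(\nu_T(h^2)+O(1)\big)\to\|h\|_2^2/(2\pi).$$

By Taylor's formula, the log-likelihood ratio equals $\frac12\sum a_j(X(e_j)^2-1)-\frac14\sum a_j^2+o_P(1)$. The first term is $\Delta_T(h)$, and Lemma 4.3 applies to it. The argument is unchanged for an equivalent norming. □

*Proof of Theorem 3.1* All estimates below are uniform in $\theta=f\varphi\in\mathbf\Theta_c(f)$.

(a) Put $k=gf/\rho_T$. By Lemma 4.2, both $k$ and $k\varphi$ have $C^2$ norm $O(1/L)$. Let $\Gamma=P\varphi P$. Under $\theta$, the statistic $Q_T(k)$ has the law of $\sum\beta_j\zeta_j^2$, where the $\beta_j$ are the eigenvalues of $\Gamma^{1/2}PkP\,\Gamma^{1/2}$. Thus $\sup|\beta_j|=O(1/L)$. Lemmas 4.1 and 4.2, with $\delta_T=O(1)$, give

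$$\sum\beta_j=\nu_T(k\varphi)+O(L^{-1})=\Phi(\theta)+O(L^{-1}),$$

$$\sum\beta_j^2=\operatorname{tr}(Pk\varphi P)^2+O(L^{-2})=\nu_T(k^2\varphi^2)+O(L^{-2})=\int\frac{g^2\theta^2}{\rho_T}\,d\lambda+O(L^{-2}).$$

Therefore $2L\sum\beta_j^2=\sigma_\theta^2+o(1)$.

The numbers $\sigma_\theta$ lie in a compact subset of $(0,\infty)$. Apply Lemma 4.3, with $b_j=L^{1/2}\beta_j$, along any sequence of pairs $(T,\theta)$ for which $T\to\infty$ and $\sigma_\theta$ converges. This gives uniform convergence in law and of the risks. Efficiency follows, since $L_\theta\sim L_f$ and each local alternative at $\theta$ eventually lies in $\mathbf\Theta_{2c}(f)$.

(b) Let $P^0$ be the projection in $L^2(d\lambda)$ with kernel $\sin(T(\lambda-\mu)/2)/(\pi(\lambda-\mu))$. Then $\Phi(I_T)$ has the law of $\sum\beta_j\zeta_j^2$, where the $\beta_j$ are the eigenvalues of $2\pi B/T$ and $B=\theta^{1/2}P^0gP^0\theta^{1/2}$.

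Put $\theta_1=\theta\mathbf 1_{[-2R,2R]}$, $\theta_2=\theta-\theta_1$ and $V_j=|g|^{1/2}P^0\theta_j^{1/2}$. The operator norm of $V_1$ is bounded, since $\theta_1$ is. The Hilbert–Schmidt norm of $V_2$ is bounded, since the supports of $g$ and $\theta_2$ are separated. Also $V_2V_1^*=0$. Let $B_1$ be defined like $B$, with $\theta_1$ in place of $\theta$. From $B=(V_1+V_2)^*\operatorname{sgn}(g)(V_1+V_2)$ we get

$$\|B\|\le C,\qquad\|B-B_1\|_{\rm HS}\le C,\qquad|\operatorname{tr}(B-B_1)|\le C.$$

By Lemma 4.1, $\operatorname{tr}B_1^n=\operatorname{tr}(P^0g\theta P^0)^n+O(1)$ for $n=1,2$. The trace on the right is $T\Phi(\theta)/(2\pi)$ for $n=1$. For $n=2$ it is $T(\|g\theta\|_2^2+o(1))/(2\pi)$, by convergence of Fejér means in $L^2$. This convergence is uniform because the functions $g\theta$ form a precompact set.

Thus $\sum\beta_j=\Phi(\theta)+O(1/T)$, $\sup|\beta_j|=O(1/T)$ and $2T\sum\beta_j^2=\sigma_\theta^2+o(1)$. Lemma 4.3 applies as in (a), and gives efficiency when $L\sim T$. The converse follows by taking $w(x)=x^2$. □

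*Proof of Theorem 3.2* Suppose that (A) fails, so that $L(2a)<\infty$ for some $a>0$. Put $q=p/(p-1)$ and $\gamma=1/(4q)$, and take $\Omega$ from Lemma 4.4.

Let $T>0$, $N=\lceil T/a\rceil$, and $F\in\mathcal E_T'$ with $\|F\|_f=1$. Lemma 4.5 provides $G\in\mathcal E_a$ with $|G|=|F|^{1/N}\omega$. Since $|F|^{2\gamma/N}\le1+|F|^2$ and $2\gamma q=1/2$, the Cauchy–Schwarz and Hölder inequalities give

$$\Big(\int|G|^\gamma f\,d\Pi\Big)^2\le\int(1+|F|^2)f\,d\Pi\cdot\Big(\int\omega^{1/2}d\Pi\Big)^{1/q}\Big(\int f^p\,d\Pi\Big)^{1/p}\le C.$$

By Lemma 4.4,

$$\frac1N\ln^+|F|\le\ln^+(C\Omega)+\ln^+\frac1\omega.$$

The first term on the right is a fixed $\Pi$-integrable function. The second is bounded in $L^2(\Pi)$, because $\int\omega^{-1/2}d\Pi\le\sqrt2$. Hence the functions $N^{-1}\ln^+|F|$, for all such $T$ and $F$, are uniformly $\Pi$-integrable.

They also tend to zero in measure as $T\to\infty$, uniformly in $F$, since

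$$\Pi\{|F|>e^{\varepsilon N}\}\le\Pi\{f<e^{-\varepsilon N}\}+e^{-\varepsilon N}.$$

So $\sup_F\int\ln^+|F|\,d\Pi$ is finite for each $T$ and is $o(T)$. By (1.3), $L(T)$ is finite and $L(T)\le T+o(T)$. The reverse inequality is (L1). □

*Proof of Theorem 3.3* The construction borrows from long-wave averaging in finely layered media (Backus [1]), where long waves travel more slowly than the wave front.

(a) After changing $\Lambda$ by a bounded function, we may assume that $\Lambda(T)=T$ for $T\le T_0$. Define $T_n\uparrow\infty$ by $\Lambda(T_n)=T_0+n$. Then $d_n=T_{n+1}-T_n\le1$, so there is $\alpha_n\ge0$ with $d_n\cosh2\alpha_n=1$.

Let $J_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $J_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. The two operations of Lemma 4.6 multiply the column $(E,E^*)^\top$ by $e^{-iszJ_3}$ and by $e^{\alpha J_1}$. Put

$$U_n(u)=e^{-\alpha_nJ_1}e^{-iuJ_3}e^{2\alpha_nJ_1}e^{-iuJ_3}e^{-\alpha_nJ_1}.$$

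Since $J_1$ and $J_3$ anticommute,

$$U_n(u)=I-2iu\cosh(2\alpha_n)J_3+O(u^2). \tag{4.4}$$

Start from $E_0(z)=\sqrt\pi(1-iz)e^{-iT_0z/2}\in\mathcal B_{T_0}$, for which $|E_0|^{-2}=f_0$. For integers $M_n$ to be chosen, define

$$\binom{E_{n+1}}{E_{n+1}^*}=U_n\Big(\frac{d_nz}{4M_n}\Big)^{M_n}\binom{E_n}{E_n^*},\qquad f_n=|E_n|^{-2}.$$

By Lemma 4.6(a), $E_n\in\mathcal B_{T_n}$, and the Fourier transforms of $f_{n+1}$ and $f_n$ agree on $[-T_n,T_n]$. In particular, $\int f_n=1$.

Put $Y_n(z)=e^{i(T_0+n)z/2}E_n(z)$. By (4.4), the matrix power tends to $e^{-izJ_3/2}$ as $M_n\to\infty$, locally uniformly in $z$. Hence $Y_{n+1}\to Y_n$ in the same sense. At step $n$, pick any $R_n\ge R+n$. Then take $M_n$ so large that

$$|Y_{n+1}-Y_n|\le2^{-n-2}\ \text{ for }|z|\le n+1,\qquad|\ln(f_{n+1}/f_n)|\le\varepsilon2^{-n-1}\ \text{ on }[-R_n,R_n]. \tag{4.5}$$

The functions $Y_n$ converge locally uniformly to an entire $Y$ without real zeros. So $f=1/(YY^*)=\lim f_n$ is even, positive and real-analytic, and $|\ln(f/f_0)|\le\varepsilon$ on $[-R,R]$.

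The Fourier transforms of the $f_n$ stabilize on every bounded interval. By Lévy's continuity theorem the measures $f_n\,d\lambda$ converge weakly, and their limit must be $f\,d\lambda$. Thus $f$ and $f_n$ have the same covariance on $[-T_n,T_n]$. In particular, $r(t)=e^{-|t|}$ for $|t|\le T_0$.

By (4.5), $|Y_n(i)-2\sqrt\pi|\le1/2$ and $|Y_n(-i)|\le1/2$. Hence $2\ln|E_n(i)|=T_0+n+O(1)$ and $|E_n^*(i)/E_n(i)|\le1/2$. Now (L2) and Lemma 4.6(b) give

$$L_f(T_n)=L_{f_n}(T_n)=\Lambda(T_n)+O(1).$$

Monotonicity extends this to all $T$.

(b) We make the choices in (a) more carefully and then damp the peaks of $f$.

For real $u$ we have $\det U_n(u)=1$ and $\frac12\operatorname{tr}U_n(u)=1-2\sin^2u\,\cosh^22\alpha_n$. For small $u\ne0$, write this half-trace as $\cos\vartheta$, with $\vartheta\sim2u\cosh2\alpha_n$. For every integer $M$,

$$U_n^M=\cos(M\vartheta)\,I+\sin(M\vartheta)\,\frac{U_n-\cos\vartheta\,I}{\sin\vartheta}.$$

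By (4.4), the fraction tends to $-iJ_3$ as $u\to0$. So there is $u_n>0$, depending only on $\alpha_n$, such that $\|U_n(u)^M\|\le3$ for $|u|\le u_n$ and all $M\in\mathbb Z$. Also $\|U_n(u)^{-1}\|\le e^{4\alpha_n}$ for all real $u$. With $a_n=4u_nM_n/d_n$, it follows that

$$f_{n+1}\le9f_n\ \text{ on }[-a_n,a_n],\qquad f_{n+1}\le e^{8\alpha_nM_n}f_n\ \text{ on }\mathbb R. \tag{4.6}$$

Put $b_n=9e^{\varepsilon+8\alpha_nM_n}\sup f_n$ and $k_n=\lceil\ln\Psi(b_n)\rceil$. With the earlier steps fixed, $k_n=o(M_n)$ as $M_n\to\infty$. Setting $a_{-1}=0$, we may therefore require at step $n$ that

$$R_n\ge a_{n-1},\qquad a_n\ge a_{n-1}+1,\qquad k_n/a_n\le2^{-n-4}.$$

By (4.5) and (4.6), $f\le e^\varepsilon f_{n+2}\le9e^\varepsilon f_{n+1}\le b_n$ on $[-a_{n+1},a_{n+1}]$. Define

$$v(\lambda)=\prod_{n\ge0}\Big(1+\frac{4\lambda^2}{a_n^2}\Big)^{-k_n},\qquad\tilde f=fv.$$

Since $1/v$ is entire, $\tilde f$ is positive and real-analytic. For $a_n\le|\lambda|\le a_{n+1}$ we have $v\le5^{-k_n}\le1/\Psi(b_n)$, so $\tilde f\,\Psi(\tilde f)\le f$ there. This proves the integrability claim. The inequality $\tilde f\le f$ gives $L_{\tilde f}\ge L_f-C$.

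For the upper bound, put

$$m(z)=\prod_{n\ge0}\Big(\frac{\sin(4z/a_n)}{4z/a_n}\Big)^{k_n}.$$

Since $\sum4k_n/a_n\le1/2$, this is the characteristic function of a probability measure on $[-1/2,1/2]$. Also $m(i)\ge1$, and $m^2\le v$ on $\mathbb R$ because $(\sin s/s)^2\le(1+s^2/4)^{-1}$. For $F\in\mathcal E_T$, the product $mF$ lies in the space $H_{T+1}$ associated with $f$. Therefore

$$|F(i)|^2\le|m(i)F(i)|^2\le e^{L_f(T+1)}\|mF\|_f^2\le e^{L_f(T+1)}\|F\|_{\tilde f}^2.$$

Thus $L_{\tilde f}(T)\le\Lambda(T+1)+C$. □
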